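# When Fairness Surrogates Make Training Diverge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bendekgey & Sudderth showed that a logistic loss with a surrogate fairness penalty can be unbounded below along a coordinate axis. The objective is generally non-convex, so this does not decide whether training diverges. We first show that their hypothesis makes gradient flow diverge from an open set of initializations, with an explicit lower bound on the speed. For linearly independent features, we then give a necessary and sufficient condition, outside boundary cases, for gradient descent to diverge from almost every initialization. It combines an explicit threshold on the penalty with the group membership of the support vectors. Under the same condition, wide ReLU networks with at least three layers blow up in finite time from random initialization.

## 1 Introduction

A fairness constraint is often imposed by replacing indicator functions with a surrogate $g$ and adding the result, scaled by $\lambda$, to the loss. Bendekgey & Sudderth [4, Thms. 4, 5, 7] give thresholds $\lambda_j^*$ above which this objective tends to $-\infty$ along coordinate $j$. We determine when an optimizer actually goes to infinity.

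Consider equality of opportunity with linearly independent features and a smooth, light-tailed surrogate. Let $p_{b0}$ be the fraction of data with group $b$ and label $0$, and let $\sigma$ be the sigmoid. Our main result (Theorem 4) says that, outside boundary cases, training diverges from almost every initialization if and only if

$$\lambda>\Lambda=\frac{p_{b0}}{\inf_r g'(r)/\sigma(r)}\qquad\text{and some support vector has group }b\text{ and label }0. \tag{1}$$

Unlike $\lambda_j^*$, the threshold $\Lambda$ is not determined by the limiting slopes of $g$. Theorem 1 strengthens the conclusion of [4] for arbitrary data. Theorem 3 classifies almost every run on generic data of any size, and Theorem 5 treats deep networks with all layers trained.

**Fairness Surrogates.** Lohaus et al. [13] and Yao et al. [20] study the gap between surrogate and true fairness. Song et al. [16] study consistency and calibration. These results concern objectives and their minimizers. Veldanda et al. [18] observe that a fairness penalty can be ineffective in over-parameterized models.

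**Training Dynamics.** Soudry et al. [17] prove that logistic regression on separable data converges in direction to the maximum-margin classifier. Positive sample weights leave this limit unchanged [19], but fairness penalties can create negative weights. With all weights negative, Zhang et al. [21] prove linear divergence for nearly orthogonal data. With mixed signs, Mavrothalassitis et al. [15] analyze ridge-regularized stationary points on structured data. Escape to infinity has also been studied for convex objectives [7] and definable objectives [5]; we assume neither property. To our knowledge, no condition like (1) was previously known.

## 2 Training Protocols

### 2.1 Fairness Surrogates

The data are $(\mathbf x_i,s_i,y_i)$ for $i\le N$, with $s_i\in\{a,b\}$ and $y_i\in\{0,1\}$. Let $p_{sy}>0$ be the fraction of data in cell $(s,y)$, and let $p_{s.}=p_{s0}+p_{s1}$. A classifier $f_\theta$ has margins $m_i=(2y_i-1)f_\theta(\mathbf x_i)$. Surrogate $g_y$ is applied to data with label $y$.

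Write $\ell(m)=-\log\sigma(m)$, $\psi_0(m)=g_0(-m)$ and $\psi_1(m)=-g_1(m)$. For $\lambda>0$, the objective of [4] is

$$\mathcal L=\sum_i\varphi_i(m_i),\qquad \varphi_i=\frac1N\big(\ell+\lambda d_i\psi_{y_i}\big), \tag{2}$$

where $d_i$ depends on the cell of point $i$:

| | $(a,0)$ | $(b,0)$ | $(a,1)$ | $(b,1)$ |
|---|---|---|---|---|
| Demographic parity | $1/p_{a.}$ | $-1/p_{b.}$ | $-1/p_{a.}$ | $1/p_{b.}$ |
| Equality of opportunity | $1/p_{a0}$ | $-1/p_{b0}$ | $0$ | $0$ |

For equality of opportunity we write $g=g_0$ and set $g_1=0$. As in [4], each $g_y$ is continuous and non-decreasing, with finite slopes $\delta^\pm_{g_y}=\lim_{r\to\pm\infty}g_y'(r)$. So that training is defined, we take $g_y$ to be piecewise $C^1$ with finitely many pieces.

The surrogates are *smooth* if they are $C^2$ with bounded second derivatives. They have *light tails* if each $\psi_y$ is $C^2$ for large $m$, $\psi_y'(m)\to0$, and $e^m\psi_y''(m)$ has a finite limit as $m\to\infty$. In that case $\psi_y(\infty)$ is finite, and we normalize it to $0$.

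The log-sigmoid difference of [4] is the case $\psi_y=\ell$, which is smooth with light tails. For equality of opportunity, the sigmoid, hinge and rectified linear surrogates also have light tails.

### 2.2 Fair Logistic Regression

Until Sec. 4, $f_\theta(\mathbf x)=w^T\Phi(\mathbf x)$ with $w\in\mathbb R^p$. Thus $m_i=z_i^Tw$, where $z_i=(2y_i-1)\Phi(\mathbf x_i)$.

**Gradient Flow.** A run is an absolutely continuous curve with $\dot w=-\sum_i\xi_iz_i$, where $\xi_i$ lies between the one-sided derivatives of $\varphi_i$ at $m_i$. We have $\dot m_i=0$ at almost every time when $m_i$ is at a kink, so $\dot{\mathcal L}=-\|\dot w\|^2$ almost everywhere.

**Gradient Descent.** For smooth surrogates, let $\kappa$ be a Lipschitz constant of $\nabla\mathcal L$ and fix a step size $\eta<1/\kappa$. We interpolate the iterates linearly, so that $\dot w(t)=-\nabla\mathcal L(w(\underline t))$ with $\underline t=\eta\lfloor t/\eta\rfloor$. Then

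$$\dot{\mathcal L}\le-(1-\eta\kappa)\|\dot w\|^2. \tag{3}$$

Gradient flow is included by setting $\eta=0$ and $\underline t=t$.

A run *degenerates* if $\mathcal L\to-\infty$ along it. Theorems 2–4 hold for both methods. The letters $k,C$ denote positive constants that may change from line to line.

## 3 Conditions for Degenerate Training

### 3.1 Arbitrary Data

We will use one convergence lemma three times. It is a version of a standard Lyapunov argument [3].

**Lemma 1.** *Let $u(\tau)$ be a Lipschitz curve in Euclidean space, $V$ a finite non-empty set, and $E(\tau)=o(\tau)$ locally absolutely continuous. Suppose that:*

*(1) for each $\epsilon>0$ there is $k>0$ such that $E'\le-k$ at almost all late times with $\operatorname{dist}(u,V)\ge\epsilon$;*

*(2) each $v\in V$ has a value $E_v$ such that $E(\tau_n)\to E_v$ whenever $\tau_n\to\infty$ and $u(\tau_n)\to v$.*

*Then $u$ converges to a point of $V$.*

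*Proof of Lemma 1.* By (1) and $E=o(\tau)$, some point of $V$ is a limit point of $u$. Choose such a point $v$ with $E_v$ smallest, and suppose $u\not\to v$. Take $\delta>0$ such that $\|u-v\|>\delta$ at arbitrarily late times and distinct points of $V$ are more than $2\delta$ apart.

For each $\epsilon<\delta/2$ there are arbitrarily late intervals on which $u$ starts at distance $\epsilon$ from $v$, reaches distance $\delta$ from $v$, and ends at distance $\epsilon$ from $V$, with $\operatorname{dist}(u,V)\ge\epsilon$ throughout. On such an interval $E$ decreases. The time spent at distance at least $\delta/2$ from $V$ is bounded below, so $E$ drops by at least some $k>0$ independent of $\epsilon$. Letting $\epsilon\to0$ along a subsequence gives a limit point $v'\in V$ with $E_{v'}\le E_v-k$, a contradiction. □

Let $\varphi_i^\pm=\lim_{m\to\pm\infty}\varphi_i'(m)$, and define

$$H(u)=\lim_{t\to\infty}\frac{\mathcal L(tu)}t=\sum_i\Big(\varphi_i^+\max(0,z_i^Tu)+\varphi_i^-\min(0,z_i^Tu)\Big).$$

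**Theorem 1** (Speed of degeneracy)**.** *Consider gradient flow on any data.*

*(1) There is a finite set $V$ such that every run has $w(t)/t\to v$ and $\mathcal L(w(t))/t\to-\|v\|^2$ for some $v\in V$.*

*(2) Let $u_0$ be a unit vector with $H(u_0)=-\gamma<0$, and let $W$ be a bounded set. For all large $R$, every run starting in $Ru_0+W$ has $\|v\|\ge\gamma$.*

*Proof of Theorem 1.* (1) Let $V$ consist of the vectors $v=-\sum_i\xi_iz_i$ such that $\xi_i=\varphi_i^+$ when $z_i^Tv>0$ and $\xi_i=\varphi_i^-$ when $z_i^Tv<0$. The remaining $\xi_i$ are arbitrary. Projecting this equation onto the orthogonal complement of $\{z_i:z_i^Tv=0\}$ shows that the sign pattern determines $v$, so $V$ is finite. It contains $0$. Taking the inner product with $v$ gives $H(v)=-\|v\|^2$ on $V$.

Start the clock at $t_0>0$ and put $u=w/t$, $\tau=\log t$ and $E=\|u\|^2/2+\mathcal L(w)/t$. If $G$ bounds $\|\dot w\|$, then $\|u\|\le M=\max(G,\|u(t_0)\|)$. Differentiation gives

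$$\frac{du}{d\tau}=\dot w-u,\qquad \frac{dE}{d\tau}=-\|\dot w-u\|^2+\frac1t\sum_i\big(m_i\xi_i-\varphi_i(m_i)\big). \tag{4}$$

Each summand is locally bounded and is $o(|m_i|)$ at infinity. The last term therefore tends to $0$, uniformly over $\|u\|\le M$. Likewise $E-\hat E(u)\to0$ uniformly, where $\hat E(u)=\|u\|^2/2+H(u)$.

Consider any sequence with $t_n\to\infty$ and $u_n\to u$, with admissible velocities at $t_nu_n$ that tend to $u$. Passing to a limit of their coefficients $\xi$ shows $u\in V$. So for large $t$, $\|\dot w-u\|$ is bounded away from $0$ when $\operatorname{dist}(u,V)\ge\epsilon$, again uniformly. Lemma 1 gives $u\to v\in V$, and then $\mathcal L/t\to H(v)$.

(2) Choose $\gamma'\in(0,\gamma)$ so that no point of $V$ has norm in $[\gamma',\gamma)$. Since $\hat E(v)=-\|v\|^2/2$ on $V$, the level $-\gamma'^2/2$ is not in $\hat E(V)$. For large $t$, whenever $E$ is near this level, $u$ is bounded away from $V$ and $dE/d\tau<0$. Thus $E$ cannot cross the level upward.

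Set $t_0=R/\gamma$. As $R\to\infty$, uniformly over $W$, we have $u(t_0)\to\gamma u_0$ and $E(t_0)\to-\gamma^2/2$. For large $R$ it follows that $\hat E(v)\le-\gamma'^2/2$. Hence $\|v\|\ge\gamma'$, and so $\|v\|\ge\gamma$. □

Each case of [4, Thms. 4, 5, 7] has $H(\pm e_j)=-\beta_j(\lambda-\lambda_j^*)$, where $\beta_j>0$ is the denominator of $\lambda_j^*$. Under the hypotheses of those theorems, an open set of initializations therefore has $\lim\mathcal L/t\le-\beta_j^2(\lambda-\lambda_j^*)^2$.

### 3.2 Flexible Classifiers

We now ask when this open set can be replaced by almost every initialization. Define the *effective weight* $\omega_i$ by

$$\omega_i(m)=1+\lambda d_i\frac{\psi_{y_i}'(m)}{\ell'(m)},\qquad\text{so that}\qquad\varphi_i'(m)=-\frac{\omega_i(m)\sigma(-m)}N.$$

Further let

$$\Lambda=\min_{i:\,d_i<0}\Big(|d_i|\inf_m\frac{\psi_{y_i}'(m)}{\ell'(m)}\Big)^{-1}\in(0,\infty],$$

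with the infimum taken over points of differentiability. For equality of opportunity this is the threshold in (1).

**Theorem 2** (Degeneracy and stability for independent features)**.** *Let the $z_i$ be linearly independent.*

*(1) If $\delta^-_{g_0}>0$ or $\delta^+_{g_1}>0$, then every run degenerates, for every $\lambda>0$.*

*(2) If the surrogates have light tails and $\lambda<\Lambda$, then $\mathcal L$ stays bounded on all runs from a non-empty open set of initializations.*

*Proof of Theorem 2.* (1) Take $i$ in cell $(a,0)$ or $(b,1)$, respectively. Then $-N\varphi_i'(m)=\sigma(-m)+\lambda d_i|\psi'_{y_i}(m)|\ge k$ for all $m$. Independence gives $\|\dot w\|\ge k$, and (3) applies.

(2) Since $\lambda<\Lambda$, each $i$ has a point $\mu_i$ with $\varphi_i'(\mu_i)<0$. Thus $I_i=\inf_{m\ge\mu_i}\varphi_i(m)$ is less than $\varphi_i(\mu_i)$, and it is finite by light tails. Let $\epsilon=\min_i(\varphi_i(\mu_i)-I_i)$ and

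$$O=\Big\{m\in\mathbb R^N:\ m_i>\mu_i\text{ for all }i,\quad \sum_i\varphi_i(m_i)<\sum_iI_i+\epsilon\Big\}. \tag{5}$$

This set is open and non-empty. On the boundary of the orthant $\{m_i\ge\mu_i\text{ for all }i\}$, the objective is at least $\sum_iI_i+\epsilon$. So no continuous path with non-increasing objective can leave $O$, and $\mathcal L\ge\sum_iI_i$ there. By independence, the preimage of $O$ in weight space is non-empty. □

Case (1) covers the linear surrogate. For light tails and $\lambda>\Lambda$, the answer depends on the data.

For the rest of this section, the surrogates are smooth with light tails. For Lemma 2 and Theorem 3 we also assume that **each $\omega_i$ is bounded away from zero**, and we let $Q=\{i:\omega_i<0\}$. Then $\varphi_i^-\ne0$. Integrating the tail condition shows that

$$\varphi_i(m),\ -\varphi_i'(m),\ \varphi_i''(m)\ =\ (c_i+o(1))e^{-m}\qquad(m\to\infty), \tag{6}$$

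where $c_i=\omega_i(\infty)/N$ is negative on $Q$ and positive elsewhere.

We allow any $N$, with the data in *general position*. For $N\le p$ this means linear independence. For $N>p$ it means:

- (G1) Any $p$ of the $z_i$ are independent.
- (G2) If all margins of some $w$ are positive, at most $p$ of them equal the smallest.
- (G3) If $I,J$ are disjoint, $|I|<p$ and $J\neq\emptyset$, then $\sum_{J}\varphi_i^-z_i\notin\operatorname{span}\{z_i:i\in I\}$.

These conditions hold for almost every choice of features. Write $m_*=\min_im_i$.

**Lemma 2.** *There is $R_0$ such that $\|\nabla\mathcal L(w)\|\ge k\sigma(-m_*)$ for $\|w\|\ge R_0$. If $N\le p$, we may take $R_0=0$.*

*Proof of Lemma 2.* For $N\le p$, use independence and $|\varphi_i'(m)|\ge k\sigma(-m)$.

For $N>p$, suppose that $\|\nabla\mathcal L\|/\sigma(-m_*)\to0$ along a sequence with $\|w\|\to\infty$. Pass to a subsequence on which $w/\|w\|\to u$, and all $m_i$ and $m_i-m_*$ converge in $[-\infty,\infty]$.

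If $m_*\to\infty$, let $I\ne\emptyset$ index the bounded differences $m_i-m_*$. These points attain the smallest margin of $u$, which is non-negative. So $|I|\le p$, by (G1) if that margin is zero and by (G2) otherwise. By (6), $e^{m_*}\nabla\mathcal L$ tends to a combination of $\{z_i:i\in I\}$ with non-zero coefficients. This limit must vanish, contradicting (G1).

Otherwise, let $I$ index the bounded margins and $J$ those tending to $-\infty$, so $I\cup J\ne\emptyset$. Points in $I$ are orthogonal to $u$, so $|I|<p$. In the limit, $\sum_I\xi_iz_i+\sum_J\varphi_i^-z_i=0$ with every $\xi_i\ne0$. This contradicts (G3) if $J\ne\emptyset$, and (G1) if $J=\emptyset$. □

For separable data, let $\hat w$ minimize $\|w\|^2/2$ subject to $z_i^Tw\ge1$ for all $i$. Then $\hat w=\sum_i\hat\alpha_iz_i$, where the Lagrange multipliers $\hat\alpha_i\ge0$ are unique by general position. The *support vectors* are $S=\{i:\hat\alpha_i>0\}$. There are *no ties* if $z_i^T\hat w>1$ for all $i\notin S$. A tie forces a zero entry in $K^{-1}\mathbf 1$, where $K$ is the Gram matrix of the points with margin $1$, so ties occur only on a null set of features.

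**Theorem 3** (Classification of training runs)**.** *Under the preceding assumptions:*

*(1) From almost every initialization, exactly one of the following occurs.*

- *(I) $N>p$, the run is bounded, and $\nabla\mathcal L\to0$.*
- *(II) The data are separable, $Q\cap S=\emptyset$, $\mathcal L\to0$, and $w(t)/\log t\to\hat w$.*
- *(III) The run degenerates, with $\mathcal L\le-kt$ for large $t$.*

*(2) If the data are separable with no ties and $Q\cap S=\emptyset$, then (II) occurs on a non-empty open set of initializations.*

*Proof of Theorem 3.* (1) If $\mathcal L\to-\infty$, then $\|w\|\to\infty$, and $m_*$ is bounded above by (6). Lemma 2 and (3) give (III).

Otherwise $\int\|\dot w\|^2dt<\infty$. Since $\nabla\mathcal L(w(t))$ is Lipschitz in $t$, it tends to $0$. If $N\le p$, Lemma 2 gives $m_*\to\infty$. If $N>p$, the gradient is bounded away from zero on the sphere $\|w\|=R_0$, so the run eventually stays on one side of it. Inside we have (I), and outside Lemma 2 again gives $m_*\to\infty$.

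It remains to show that almost every run with $m_*\to\infty$ satisfies (II). We do this in four steps.

**Rate.** Let $U=\sum_ie^{-m_i}$. Both $U$ and $\mathcal L$ tend to $0$, as does $w(t)-w(\underline t)$. By (6) and Lemma 2, $kU\le\|\dot w\|\le CU$ at late times. Hence

$$-\dot{\mathcal L}\ge kU^2,\qquad 0<\mathcal L\le CU,\qquad|\dot U|\le CU^2.$$

The first two bounds give $-\dot{\mathcal L}\ge k\mathcal L^2$, so $\mathcal L\le C/t$. The first and third give $U(t)\le\int_t^\infty|\dot U|\le C\mathcal L(t)\le C/t$.

Put $\tau=\log t$, $\zeta_i=m_i-\tau$ and $\nu_i=c_ie^{-\zeta_i}$. Then $\zeta_i\ge-C$ and $\nu$ is bounded. With primes denoting $d/d\tau$,

$$w'=\sum_i\nu_iz_i+o(1),\qquad\zeta_i'=z_i^Tw'-1,\qquad\nu_i'=-\nu_i\zeta_i'. \tag{7}$$

**Direction.** Let $u=w/\tau$ and $\bar\nu=\sum_i\nu_i$, both of which are bounded. Each $\nu_i\zeta_i$ is also bounded, so (7) gives

$$u^Tw'=\bar\nu+o(1),\qquad\bar\nu'=\bar\nu-\|w'\|^2+o(1).$$

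For $E=\|u\|^2/2+\bar\nu/\tau$ it follows that

$$\tau u'=w'-u,\qquad\tau E'=-\|w'-u\|^2+o(1).$$

Let $V$ be the set of $v$ with $v\in\operatorname{span}\{z_i:z_i^Tv=1\}$. Each index set determines at most one such $v$, so $V$ is finite. Suppose $u\to v$ and $w'-u\to0$ along a sequence of times tending to infinity. Then $z_i^Tv\ge1$ for all $i$, and $\nu_i\to0$ whenever $z_i^Tv>1$. By (7), $v\in V$.

Lemma 1 therefore applies in the time variable $\log\tau$, with $E_v=\|v\|^2/2$. We obtain $w/\log t\to v\in V$, with $z_i^Tv\ge1$ for all $i$.

**Multipliers.** Let $T=\{i:z_i^Tv=1\}$. Its points are independent by general position, so $v=\sum_T\alpha_iz_i$ uniquely. Set $\alpha_i=0$ outside $T$. We have $\nu_i\to0$ outside $T$. On $T$, we have $\zeta_i=o(\tau)$ and $\zeta_i'=z_i^T(w'-v)$.

Now take $E=\sum_T(\nu_i+\alpha_i\zeta_i)$, which is $o(\tau)$. By (7),

$$E'=\sum_{i\in T}(\alpha_i-\nu_i)z_i^T(w'-v)=-\Big\|\sum_{i\in T}(\nu_i-\alpha_i)z_i\Big\|^2+o(1).$$

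If $\nu\to\alpha$ along a sequence, then $\zeta_i\to\log|c_i/\alpha_i|$ whenever $\alpha_i\ne0$. So $E$ has a limit that does not depend on the sequence. Lemma 1, applied to $\nu$ and the set $\{\alpha\}$, gives $\nu\to\alpha$. In particular $\alpha_i\le0$ on $Q$.

If $\alpha\ge0$, then $(v,\alpha)$ satisfies the optimality conditions defining $(\hat w,\hat\alpha)$, and $\alpha$ vanishes on $Q$. This is (II).

**Negative Multipliers.** Only finitely many $\alpha$ can arise. Fix one with a negative entry; we show that it attracts a null set. The argument adapts the invariant-cone proof of the stable manifold theorem, which Lee et al. [11] apply to finite saddle points.

The matrix $A=\sum_T\alpha_iz_iz_i^T$ has a negative eigenvalue, because the points of $T$ are independent. Let $P$ project onto its negative eigenspace, on which $A\preceq-\mu I$ for some $\mu>0$. Let $X(t_1)$ be the set of initializations with $\|\nu(t)-\alpha\|\le\epsilon$ for all $t\ge t_1$. For gradient descent, take $t_1\in\eta\mathbb N$.

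Let $\Delta(t)$ be the difference of two runs from $X(t_1)$. Both have speed $O(1/t)$, so $\Delta=O(\log t)$. On the segment joining them, $c_ite^{-m_i}$ lies between its endpoint values. By (6), the Hessian $\bar H(t)$ of $\mathcal L$ averaged over this segment satisfies $\|t\bar H(t)-A\|\le C\epsilon+o(1)$, uniformly over the pair. Moreover,

$$t\dot\Delta=-A(t)\Delta,\qquad A(t)=t\bar H(\underline t)\big(I-(t-\underline t)\bar H(\underline t)\big)^{-1}.$$

For small $\epsilon$ and large $t_1$ we thus have $\|A(t)-A\|\le\mu/4$. Let $D=\|P\Delta\|^2-\|(I-P)\Delta\|^2$. While $D>0$,

$$t\dot D\ge2\mu\|P\Delta\|^2-\frac\mu2\|\Delta\|^2\ge\mu\|P\Delta\|^2\ge\mu D.$$

If $D(t_1)>0$, then $D$ grows at least as fast as $t^\mu$, contradicting $\Delta=O(\log t)$.

So $\|P\Delta\|\le\|(I-P)\Delta\|$ at time $t_1$ for every pair. The image of $X(t_1)$ at that time therefore lies on a Lipschitz graph over the proper subspace $\ker P$, and is null. The time-$t_1$ map has a Lipschitz inverse, by Grönwall's inequality for the flow and by $\eta\kappa<1$ for gradient descent. Hence $X(t_1)$ is null. A countable union over $t_1$ completes the proof of (1).

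(2) We use the decomposition of Soudry et al. [17]. On $S$ we have $c_i>0$ and the points are independent, so some $\tilde w$ satisfies $c_ie^{-z_i^T\tilde w}=\hat\alpha_i$ for all $i\in S$. Let $\rho=w-\hat w\log t-\tilde w$. Write $\rho_\parallel$ for its projection onto $\operatorname{span}\{z_i:i\in S\}$, and $\rho_\perp$ for the remainder. Choose $\mu>0$ with $z_i^T\hat w\ge1+\mu$ outside $S$.

Start the clock at a large $t_0$, with $\|\rho(t_0)\|<1/2$. As long as $\|\rho_\parallel\|,\|\rho_\perp\|\le1$, we have $w(t)-w(\underline t)=O(1/t)$, and (6) gives, uniformly,

$$t\dot\rho=\sum_{i\in S}\hat\alpha_i\big(e^{-z_i^T\rho}-1+o(1)\big)z_i+O(t^{-\mu}).$$

Since $r(e^{-r}-1)<0$ for $r\ne0$, compactness gives $\rho_\parallel^T\dot\rho<0$ when $1/2\le\|\rho_\parallel\|\le1$. Also $\dot\rho_\perp=O(t^{-1-\mu})$, whose integral is below $1/2$ for large $t_0$. Neither norm can reach $1$. So $\rho$ stays bounded, which gives (II). □

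Finally, we combine Theorems 2 and 3. Assume that the $z_i$ are linearly independent with no ties, and that the surrogates are smooth with light tails.

**Theorem 4** (Exact condition for degenerate training)**.**

*(1) For equality of opportunity and $\lambda\ne\Lambda$, training degenerates from almost every initialization if and only if $\lambda>\Lambda$ and cell $(b,0)$ contains a support vector.*

*(2) For demographic parity with the log-sigmoid difference and $\lambda\notin\{p_{a.},p_{b.}\}$, training degenerates from almost every initialization if and only if either $\lambda>p_{b.}$ and cell $(b,0)$ contains a support vector, or $\lambda>p_{a.}$ and cell $(a,1)$ contains one.*

*The "if" directions also hold with ties.*

*Proof of Theorem 4.* Independent data are separable, and case (I) is impossible. Whenever Theorem 3 applies, almost every run therefore degenerates exactly when $Q\cap S\ne\emptyset$. Only the "only if" direction uses the absence of ties.

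(1) For $\lambda<\Lambda$, use Theorem 2(2). For $\lambda>\Lambda$, we have $\omega_i\le1-\lambda/\Lambda<0$ on cell $(b,0)$ and $\omega_i\ge1$ elsewhere. So Theorem 3 applies with $Q$ equal to that cell.

(2) Here each $\omega_i=1+\lambda d_i$ is a non-zero constant, and $Q$ is read from the table in Sec. 2.1. □

**Examples.** For equality of opportunity, the log-sigmoid difference has $\Lambda=p_{b0}$. Its shift $g(r)=\log(1+e^{r-c})$ with $c\ge0$ has $\Lambda=e^cp_{b0}$, although $H$ and all the $\lambda_j^*$ are independent of $c$. The sigmoid, hinge and rectified linear surrogates have $\Lambda=\infty$, so Theorem 2(2) applies to them for every $\lambda$. The support vector condition is mild in high dimension, where every point is often a support vector [8].

**Toy Model.** The hypothesis of [4] is neither necessary nor sufficient for almost every run to degenerate. Use the log-sigmoid difference for equality of opportunity, with one point per cell. Give the positive points features $e_3$ and $e_4$, and the negative points features $(1,1,0,0)$ and $(2,3,0,0)$. Then $\hat w=(-\frac12,-\frac12,1,1)$, and only the first of the two negative points is a support vector.

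- If the first negative point is in group $b$, no coordinate meets the conditions of [4, Thm. 5]. Yet almost every run degenerates once $\lambda>1/4$.
- If the second is in group $b$, that theorem gives $\lambda_2^*=1/2$. Yet for every larger $\lambda$, runs from an open set converge in direction to $\hat w$.

## 4 Fair Deep Learning

Consider a ReLU network of width $n$ with $L\ge2$ weight layers:

$$h^1=W_1\mathbf x,\qquad h^{l+1}=\sqrt{2/n}\,W_{l+1}h^l_+,\qquad f_\theta(\mathbf x)=h^L\in\mathbb R,$$

where $h_+=\max(0,h)$. The initial weights are independent standard Gaussians. The inputs are non-zero and pairwise non-parallel. The data, $L$ and $\lambda$ are fixed as $n\to\infty$.

**Training.** All layers follow $\dot\theta=-\sum_i\varphi_i'(m_i)J_i$. Here $J_i$ is any convex combination of backpropagation gradients of $m_i$, with ReLU slopes at zero chosen in $[0,1]$. Runs are maximal solutions of this differential inclusion. As in Sec. 2.2, $\dot m_i=J_i^T\dot\theta$ almost everywhere, so $\dot{\mathcal L}=-\|\dot\theta\|^2$. Homogeneity gives $\theta^TJ_i=Lm_i$.

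**Tangent Model.** Let $\Sigma_1$ be the Gram matrix of the inputs, and $\Sigma_{l+1}=2\mathbb E[h_+h_+^T]$ for $h\sim\mathcal N(0,\Sigma_l)$. By the law of large numbers applied layer by layer, the initial outputs converge in law to $\mathcal N(0,\Sigma_L)$. We use one published result: the Gram matrix of the initial gradients $\nabla_\theta f_\theta(\mathbf x_i)$ converges in probability to the neural tangent kernel matrix $\Theta\succeq\Sigma_L$ ([9]; [2, Thm. 3.1]).

The functions $w\mapsto(w^T\mathbf x_i)_+$ have kinks on distinct hyperplanes, so they are independent and $\Sigma_2\succ0$, as in [6]. Positive parts of a non-degenerate Gaussian vector have a positive definite second moment, so $\Theta\succeq\Sigma_L\succ0$ by induction. The *tangent model* is the linear model with independent $z_i\in\mathbb R^N$ whose Gram matrix is $K_{ij}=(2y_i-1)(2y_j-1)\Theta_{ij}$.

We assume that the surrogates are smooth and that $rg_y'(r)-g_y(r)$ is bounded. This holds for the linear, sigmoid and log-sigmoid surrogates.

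**Theorem 5** (Degeneracy of deep networks)**.**

*(1) Suppose gradient flow in the tangent model degenerates from almost every initialization, as in Theorem 2(1) or Theorem 4. Then, with probability tending to $1$, every run of the network has $\|\theta\|\to\infty$ and $\mathcal L\to-\infty$. This happens exponentially fast if $L=2$, and in finite time if $L\ge3$.*

*(2) If the surrogates have light tails and $\lambda<\Lambda$, then with probability bounded away from $0$ as $n\to\infty$, every run exists for all time with $\mathcal L$ bounded.*

*Proof of Theorem 5.* (1) We show that a run blows up once it falls below a fixed level, and then that it reaches this level.

**Blow-Up.** This step follows the concavity method of Levine [12]; see [14, 10] for versions with homogeneous networks. Let

$$C_0=\sum_i\sup_m\big(m\varphi_i'(m)-\varphi_i(m)\big)<\infty,\qquad Y=-\mathcal L-C_0,\qquad R=\|\theta\|^2.$$

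Suppose $Y>0$ at some time. Then $\theta\ne0$, since $\mathcal L(0)\ge-C_0$. From that time on,

$$\dot R=-2L\sum_im_i\varphi_i'(m_i)\ge2LY,\qquad\dot Y=\|\dot\theta\|^2\ge\frac{\dot R^2}{4R}\ge\frac L2\,\frac{Y\dot R}R.$$

So $Y/R^{L/2}$ is non-decreasing, which gives $Y\ge kR^{L/2}$ and $\dot R\ge kR^{L/2}$. Both $R$ and $Y$ grow exponentially if $L=2$, and become infinite in finite time if $L\ge3$.

**Kernel Stability.** We claim that, uniformly over a ball of any fixed radius about $\theta(0)$, every admissible $J_i$ is within $o(1)$ of its initial value. The argument is that of Allen-Zhu et al. [1]. All bounds hold in probability.

Fix an input. Backpropagation computes $q^L=1$, $\pi^l=\sqrt{2/n}\,W_{l+1}^Tq^{l+1}$ and $q^l=D_l\pi^l$, where $D_l$ is the diagonal matrix of ReLU slopes. The layer gradients are $q^1\mathbf x^T$ and $\sqrt{2/n}\,q^{l+1}(h_+^l)^T$.

In the ball, $\|W_l\|_{\rm op}=O(\sqrt n)$. By induction, $\|h^l\|=O(\sqrt n)$, $\|q^l\|=O(1)$, and $h^l$ moves by $O(1)$ in norm. Initially the coordinates of $h^l$ are conditionally Gaussian with variance tending to $\|\mathbf x\|^2$, so $O(n^{2/3})$ of them have magnitude at most $n^{-1/3}$. Only $O(n^{2/3})$ coordinates can move by more than $n^{-1/3}$. Thus $D_l$ changes in $O(n^{2/3})$ entries.

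At initialization, condition on $h^{l+1}$ and on all matrices except $W_{l+1}$. This fixes $h^l$ and $q^{l+1}$. Since $(q^{l+1})^Th^{l+1}=f_\theta(\mathbf x)=O(1)$, the vector $\pi^l$ is Gaussian with mean $f_\theta(\mathbf x)h^l_+/\|h^l_+\|^2$, which has norm $O(n^{-1/2})$. Its coordinate variances are at most $2\|q^{l+1}\|^2/n$. Hence $\|\pi^l\|_\infty=O(\sqrt{(\log n)/n})$.

The change $\Delta q^l$ within the ball therefore satisfies

$$\|\Delta q^l\|\le O(\|\Delta q^{l+1}\|)+O(n^{-1/2})+O(n^{-1/6}\sqrt{\log n}).$$

Backward induction gives $\Delta q^l=o(1)$, and the claim follows.

**Reaching the Level.** Fix a time $t_1$. The $\varphi_i'$ are bounded, so by kernel stability there is a fixed ball that the run does not leave before $t_1$, with probability tending to $1$. Until then, the margin vector satisfies

$$\dot m=-K\varphi'(m)+o(1),\qquad\varphi'(m)=(\varphi_i'(m_i))_i.$$

Let $\Psi_t$ be the flow of $\dot m=-K\varphi'(m)$, which is the margin flow of the tangent model. Since $\varphi'$ is Lipschitz, Grönwall's inequality gives $m(t_1)-\Psi_{t_1}(m(0))\to0$ in probability.

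View $\mathcal L$ as a Lipschitz function of $m$. The open sets $\{m:\mathcal L(\Psi_{t_1}(m))<-C_0-1\}$ increase with $t_1$, and by hypothesis their union has full measure. The vector $m(0)$ has a non-degenerate Gaussian limit. So for any $\epsilon>0$, some $t_1$ gives $Y(t_1)>0$ with probability at least $1-\epsilon$ for all large $n$. The blow-up step finishes the proof of (1).

(2) The open set $O$ in (5) has positive measure under the Gaussian limit of $m(0)$. Its invariance used only continuity and descent, so it holds for the network as well. On these runs $\mathcal L$ is bounded and $\int\|\dot\theta\|^2dt<\infty$, which rules out escape in finite time. □

## 5 Limitations

Like the degeneracy theorems of [4], our results concern the objective without weight decay. We analyze full-batch training, and Theorems 1 and 5 are proved only for gradient flow. Theorem 4 leaves open the threshold values of $\lambda$, the converse under ties, and surrogates whose slopes vanish more slowly than that of the logistic loss. For deep networks with $\lambda>\Lambda$, we do not determine the long-run behavior when the tangent model has an open set of stable runs.
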